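# The Exact Cost of Probabilistic Sampling in Rumor Source Detection on Regular Trees

Claude

*Autonomous unpublished manuscript*

***Abstract*—A rumor spreads from an unknown node of the infinite $d$-regular tree, $d\ge3$, with independent unit-rate exponential delays. At time $t$, each node discloses its state independently with probability $p$. Karamchandani and Franceschetti showed that rumor centrality comes within $\epsilon$ of its full-information detection probability when $p$ exceeds a constant threshold, and left open a better threshold and a converse. We settle both questions. As $t\to\infty$, uniformly in $p$, the detection probability is given by an explicit function of $pe^{(d-2)t}$, and no estimator that respects the symmetries of the tree does asymptotically better. In particular, sampling is asymptotically lossless if and only if $pe^{(d-2)t}\to\infty$, which includes every fixed $p>0$. We also find the asymptotic minimax detection probability over all estimators, symmetric or not. Finally, we extend the criterion for preserving the rumor center to infinite supercritical Galton–Watson trees with finite offspring variance and any continuous delay distribution.**

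## I. Introduction

Suppose that a rumor has been moving through a network for a long time, and that we can learn the state of only a random fraction $p$ of the nodes. We want to name the node where the rumor began. Since polling nodes is expensive, we ask how small $p$ can be, and how much accuracy is lost at each value of $p$.

Shah and Zaman [2] introduced the *rumor centrality estimator* for the Susceptible-Infected (SI) model with $p=1$. They proved that it is the maximum likelihood estimator on regular trees with exponential delays. In [3] they computed its limiting detection probability $\alpha_d$ on the $d$-regular tree and also studied random trees. Karamchandani and Franceschetti [1] applied the estimator to the subtree spanned by the sampled infected nodes. Their Theorem III.1 gives a limiting detection probability of at least $\alpha_d-\epsilon$ when $p>(7-14\delta(\epsilon))/(7+2\delta(\epsilon))$. In their proof $\delta(\epsilon)\to0$ as $\epsilon\to0$, so this threshold tends to one. They proposed lowering the threshold and proving converses. We know of no later improvement of their guarantee.

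We determine the asymptotic performance on regular trees with exponential delays at every sampling rate, including rates that vanish with the observation time $t$.

- The estimator of [1] succeeds with probability $\Phi_d(pe^{(d-2)t})+o(1)$, for an explicit function $\Phi_d$. No estimator that is invariant under the automorphisms of the tree does asymptotically better. This remains true if it knows $t$ and $p$ and sees the sampled uninfected nodes (Theorem III.1).
- A loss of at most $\epsilon$ requires, and is achieved by, $p\approx\lambda_d(\epsilon)e^{-(d-2)t}$, where $\lambda_d(\epsilon)\sim(2\alpha_d+d-2)/(4\epsilon)$ as $\epsilon\to0$ (Corollary III.3). This is an average of $\Theta(1/\epsilon)$ sampled infected nodes, however large the outbreak.
- Without invariance, the best detection probability that can be guaranteed for every source location is $\Psi_d(pe^{(d-2)t})+o(1)$, for a second explicit function $\Psi_d$ (Theorem III.4). For $d=3$ and any fixed $p>0$ the limit is $1/3$, whereas $\alpha_3=1/4$.

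We also treat supercritical Galton–Watson trees with finite offspring variance and continuous delays. On the event that the tree is infinite, sampling preserves the rumor center with high probability exactly when $pe^{\beta t}\to\infty$, where $\beta$ is the growth rate of the rumor (Theorem IV.1).

Other work on partial observation uses different criteria or richer data. Luo, Tay and Leng [4] show that, in a discrete-time model on trees, the most likely infection path starts at a Jordan center of the observed infected nodes. The observers in [5] record times and directions. Under full observation, see [6] for detection among suspects and [7], [8] for confidence sets. Root finding with spurious edges is studied in [9], and the size of the subtree spanned by sampled nodes of a branching process in [10].

Several of our tools are borrowed. The urn and branching descriptions of the rumor are from [3], [6], and the nested independence of subtree proportions appears in [8, Proposition 3.1]. Section IV counts nodes with a random characteristic, as in [11], except that our characteristic changes with $t$. The converses use Le Cam's two-point method. It is known that invariance can be a real restriction on a tree [12, Example 6.1], and the estimator of Theorem III.4 uses the same idea of favoring one direction. The main new step is Lemma III.2. It shows that when few infected nodes are sampled, their numbers on the two sides of an edge are asymptotically sufficient for deciding which endpoint is the source.

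Section II fixes the model. Section III treats regular trees. Section IV treats random trees and does not depend on Section III. Section V lists open questions.

## II. Problem setup and notation

The network is a locally finite tree $\mathcal G$. For an edge $\{u,v\}$, let $B_u^v$ be the set of nodes closer to $u$ than to $v$. We write $\|\cdot\|$ for the $\ell^1$ norm. The *distance* between two random objects means the total variation distance between their laws. Limits in $t$ may be taken along any sequence $t\to\infty$, and $p\in(0,1]$ may depend on $t$.

### A. Rumor Spread Model

The edges carry independent, identically distributed positive delays $\tau_e$. The infection time $\sigma_z$ of a node $z$ is the sum of the delays on the path from the source $v^*$ to $z$. The infected subtree at time $t$ is $\mathcal G_t=\{z:\sigma_z\le t\}$. We write $\mathbb P_v$ for the law of the model with source $v$.

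### B. Rumor Centrality Estimator

For a finite subtree $H$ and $v\in H$, the rumor centrality $R(v,H)$ is the number of orders in which a rumor started at $v$ can infect $H$. A maximizer is a *rumor center*. We use the following identity from [2].

**Proposition II.1.** *If $u,v\in H$ are neighbors, then $R(u,H)/R(v,H)=|H\cap B_u^v|/|H\cap B_v^u|$.*

Thus, if one side of an edge holds more than half of $H$, every rumor center lies on that side. In particular, if each branch at $v$ holds less than half of $H$, then $v$ is the unique rumor center.

### C. Estimators under Probabilistic Sampling

Each node belongs to the sample $\mathcal A$ with probability $p$, independently of everything else. The nodes of $S=\mathcal A\cap\mathcal G_t$ are the *reports*, and $K=|S|$. Let $\mathcal G_t^p$ be the smallest subtree containing $S$. The estimator of [1] returns a uniformly chosen rumor center of $\mathcal G_t^p$. We let it give no answer if $K=0$, and write $\mathcal C_t^p$ for the event that it returns the source.

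A general *estimator* $\hat v$ is a measurable, possibly randomized rule that maps the whole observation $Z=(\mathcal A,S)$ to a node or to no answer. It may depend on $t$ and $p$. It is *invariant* if applying an automorphism of $\mathcal G$ to the input applies the same automorphism to the law of the output. Any rule that ignores node names, such as that of [1], is invariant. On a regular tree, define

$$P_t^{\rm inv}(p)=\sup_{\hat v\text{ invariant}}\mathbb P_v(\hat v=v),\qquad P_t^{\rm all}(p)=\sup_{\hat v}\ \inf_v\ \mathbb P_v(\hat v=v).$$

The first quantity does not depend on $v$.

## III. Regular trees

In this section $\mathcal G$ is the infinite $d$-regular tree, $d\ge3$ is fixed, and the delays are exponential with rate one. Put

$$m=d-1,\qquad \beta=d-2,\qquad a=1/\beta .$$

By [3, Theorem 3.1], $\mathbb P(\mathcal C_t^1)\to\alpha_d=dI_{1/2}(a,1+a)-(d-1)$, where $I_x$ is the regularized incomplete beta function. For $0\le\lambda<\infty$, let

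$$D(\lambda)=\frac{4\lambda}{\pi}\int_0^1\frac{\sqrt{1-x^2}\,dx}{\big(1+4\lambda(1+\lambda)x^2\big)^{1+a}},\qquad
\Phi_d(\lambda)=\frac d2D(\lambda)-\frac{\beta}{2}\Big(1-(1+\lambda)^{-1-2a}\Big), \tag{1}$$

and let $\Phi_d(\infty)=\alpha_d$. For example,

$$\Phi_3(\lambda)=\frac{\lambda^3(2+\lambda)}{2(1+\lambda)^3(1+2\lambda)} .$$

**Theorem III.1.** *On the infinite $d$-regular tree with $d\ge3$ and unit-rate exponential delays, as $t\to\infty$,*

$$\sup_{0<p\le1}\big|\mathbb P(\mathcal C_t^p)-\Phi_d(pe^{\beta t})\big|\to0
\quad\text{and}\quad
\sup_{0<p\le1}\big|P_t^{\rm inv}(p)-\Phi_d(pe^{\beta t})\big|\to0 .$$

*Proof.* The function $\Phi_d$ is continuous on $[0,\infty)$, and Step 2 shows that it is continuous at $\infty$. By compactness, it suffices to show that both probabilities tend to $\Phi_d(\lambda)$ along any sequence with $t\to\infty$ and $pe^{\beta t}\to\lambda\in[0,\infty]$.

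Fix an edge $\{u,v\}$ with sides $B_u=B_u^v$ and $B_v=B_v^u$. For $x\in\{u,v\}$, put $T_x=|\mathcal G_t\cap B_x|$ and $K_x=|S\cap B_x|$. Let $\mathcal E_{ij}=\{K_u=i,\ K_v=j\}$.

*Step 1: the counts.* Under $\mathbb P_v$, the process $T_u$ starts at $0$ and jumps from $n$ to $n+1$ at rate $1+\beta n$. Hence it is negative binomial with shape $a$ and mean $a(e^{\beta t}-1)$. The process $T_v-1$ is a sum of $m$ further independent copies. By Lemma IV.2 with $p=1$, the pair $e^{-\beta t}(T_u,T_v)$ has a limit $(M_u,M_v)$ in probability. Its coordinates are therefore independent unit-scale gamma variables with shapes $a$ and $ma=1+a$.

If $\lambda=\infty$, then $(K_u,K_v)/(pe^{\beta t})\to(M_u,M_v)$ in probability. If $\lambda<\infty$, the counts converge in law to conditionally independent Poisson variables with means $\lambda M_u$ and $\lambda M_v$. Integrating over the gamma laws gives

$$\mathbb P_v(\mathcal E_{ij})\to q_{ij}:=n_in_j\frac{1+\beta j}{1+\lambda},\qquad
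n_i:=\binom{a+i-1}{i}\frac{\lambda^i}{(1+\lambda)^{a+i}} . \tag{2}$$

Likewise $\mathbb P_u(\mathcal E_{ij})\to q_{ji}$. Since the laws are discrete, they converge in total variation.

*Step 2: another form of $\Phi_d$.* We claim that for $\lambda<\infty$,

$$\Phi_d(\lambda)=1-q_{00}-\frac d2\sum_{(i,j)\ne(0,0)}\min(q_{ij},q_{ji}). \tag{3}$$

Let $X,X'$ be independent with law $(n_i)$. By (2),

$$\sum_{i,j}\min(q_{ij},q_{ji})=1-\frac{\beta\,\mathbb E|X-X'|}{2(1+\lambda)} .$$

Put $\kappa=4\lambda(1+\lambda)$. The negative binomial characteristic function gives $\mathbb E\cos(2\phi(X-X'))=(1+\kappa\sin^2\phi)^{-a}$. Fejér's identity states that $|k|=\frac1\pi\int_0^{\pi/2}(1-\cos2k\phi)/\sin^2\phi\,d\phi$ for integers $k$. Taking expectations and integrating by parts,

$$\mathbb E|X-X'|=\frac1\pi\int_0^{\pi/2}\frac{1-(1+\kappa\sin^2\phi)^{-a}}{\sin^2\phi}\,d\phi
=\frac{2a\kappa}{\pi}\int_0^{\pi/2}\frac{\cos^2\phi\,d\phi}{(1+\kappa\sin^2\phi)^{1+a}} .$$

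Substituting $x=\sin\phi$ shows that $\sum_{i,j}\min(q_{ij},q_{ji})=1-D(\lambda)$. Since $q_{00}=(1+\lambda)^{-1-2a}$, (3) follows.

The minimum in (3) equals $q_{ij}$ when $i\ge j$. As $\lambda\to\infty$, the Poisson description of $q$ therefore gives

$$\Phi_d(\lambda)\to1-d\,\mathbb P_v(M_u>M_v)=\alpha_d, \tag{4}$$

because $M_u/(M_u+M_v)$ has the Beta$(a,1+a)$ law.

*Step 3: reduction to one edge, and the case $\lambda=0$.* Let $\hat v$ be invariant. Give it the input $(\mathcal A,\emptyset)$, with $\mathcal A$ drawn from its unconditional law. This input has an invariant law, so all nodes are returned with the same probability, which must be zero. Hence $\mathbb P_v(\hat v=v,K=0)=0$. This settles $\lambda=0$, since then $\mathbb P(K\ge1)\le p\,\mathbb E|\mathcal G_t|\to0$.

We may now assume that $\hat v$ answers exactly when $K\ge1$, replacing any missing answer on that event by a uniformly chosen report. The estimator of [1] already has this form. A wrong answer lies in one of the $d$ branches at the source, so invariance gives

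$$\mathbb P_v(\hat v=v)=\mathbb P(K\ge1)-d\,\mathbb P_v(\hat v\in B_u). \tag{5}$$

*Step 4: the case $0<\lambda<\infty$.* For $(i,j)\ne(0,0)$, let $x_{ij}=\mathbb P_v(\hat v\in B_u\mid\mathcal E_{ij})$. An automorphism exchanging $u$ and $v$, followed by Lemma III.2(a) below, gives

$$x_{ji}=\mathbb P_u(\hat v\in B_v\mid\mathcal E_{ij})=1-x_{ij}+o(1).$$

By (2) and dominated convergence,

$$2\,\mathbb P_v(\hat v\in B_u)=\sum_{(i,j)\ne(0,0)}\big(q_{ij}x_{ij}+q_{ji}(1-x_{ij})\big)+o(1). \tag{6}$$

Each summand is at least $\min(q_{ij},q_{ji})$. By (3) and (5), every sequence of invariant estimators has $\limsup\mathbb P_v(\hat v=v)\le\Phi_d(\lambda)$.

For the estimator of [1], Lemma III.2(b) and Proposition II.1 give $x_{ij}\to1$ when $i>j$, and hence $x_{ij}\to0$ when $i<j$. When $i=j$, the summand equals $q_{ii}$ for any value of $x_{ii}$. So every summand in (6) tends to $\min(q_{ij},q_{ji})$, and $\mathbb P(\mathcal C_t^p)\to\Phi_d(\lambda)$.

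*Step 5: the case $\lambda=\infty$.* Theorem IV.1 gives $\mathbb P(\mathcal C_t^p)-\mathbb P(\mathcal C_t^1)\to0$, so $\mathbb P(\mathcal C_t^p)\to\alpha_d$.

For the converse, note that every $n$-node subtree has $\beta n+2$ boundary edges. Thus, as in [2], $\mathbb P_x(\mathcal G_t=H)$ equals $R(x,H)$ times a function of $t$ and $|H|$ when $x\in H$. It is zero otherwise. By Proposition II.1, for every finite subtree $H$,

$$|H\cap B_u|\ \mathbb P_v(\mathcal G_t=H)=|H\cap B_v|\ \mathbb P_u(\mathcal G_t=H). \tag{7}$$

Given $\mathcal G_t$, the law of $Z$ does not depend on the source. Therefore

$$\begin{aligned}
2\,\mathbb P_v(\hat v\in B_u)&=\mathbb P_v(\hat v\in B_u)+\mathbb P_u(\hat v\in B_v)\\
&\ge\sum_H\min\big(\mathbb P_v(\mathcal G_t=H),\mathbb P_u(\mathcal G_t=H)\big)-\mathbb P(K=0)\\
&\ge2\,\mathbb P_v(T_u>T_v)-o(1),
\end{aligned}$$

where the last line uses (7) and symmetry. Now (4) and (5) give $\limsup P_t^{\rm inv}(p)\le\alpha_d$. ∎

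**Lemma III.2.** *Suppose that $pe^{\beta t}\to\lambda\in(0,\infty)$, and fix $i,j\ge0$.*

*(a) The total variation distance between the laws of $Z$ under $\mathbb P_u(\cdot\mid\mathcal E_{ij})$ and $\mathbb P_v(\cdot\mid\mathcal E_{ij})$ tends to zero.*

*(b) If $i>j$, then $\mathbb P_v\big(|\mathcal G_t^p\cap B_u|>|\mathcal G_t^p\cap B_v|\ \big|\ \mathcal E_{ij}\big)\to1$.*

*Proof.* We show that $Z$ can be approximately simulated from the two counts without knowing the source. Constants in $O(\cdot)$ depend only on $d,\lambda,i,j$.

*Step 1: the depth profile.* Consider a rooted tree in which every node has $m$ children, and write $|z|$ for depth. The probability that $z$ is infected within time $s\ge0$ of the root is $f_s(z)=\mathbb P(\mathrm{Poi}(s)\ge|z|)$. Put $f_s=0$ for $s<0$. For $s\ge0$,

$$\sum_{|z|=r}f_s(z)=m^r\sum_{n\ge r}\frac{e^{-s}s^n}{n!}
=e^{\beta s}\sum_{k\ge0}m^{-k}\,\mathbb P\big(\mathrm{Poi}(ms)=r+k\big). \tag{8}$$

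Let $c=\sum_{k\ge0}m^{-k}$. For fixed $x\ge0$, the distance between $\mathrm{Poi}(mt)$ and $\mathrm{Poi}(m(t-x))$ tends to zero, because their Hellinger affinity is $\exp(-m(\sqrt t-\sqrt{t-x})^2/2)$. Since $f_s(z)$ depends only on $s$ and $|z|$, (8) gives

$$p\|f_t\|\to c\lambda,\qquad p\,\|f_{t-x}-e^{-\beta x}f_t\|\to0 . \tag{9}$$

We also have

$$p\sum_{z:\ ||z|-mt|>t^{2/3}}f_t(z)\to0,\qquad p\sum_zf_t(z)^2\to0 . \tag{10}$$

The first limit follows from (8) and Chebyshev's inequality. The second follows from the first and (9), because $m\ge2$ implies that $f_t(z)\to0$ uniformly over $|z|\ge mt-t^{2/3}$.

*Step 2: Poisson approximation.* Let the source be either $u$ or $v$. Fix $h\ge1$ and put $\eta=(m/(1+2\beta))^h$, which tends to zero as $h\to\infty$. Root $B_u$ at $u$ and $B_v$ at $v$, and let $L$ be the set of the $2m^h$ nodes at depth $h$ in these two trees. For $w\in L$, let $B_w$ be the subtree rooted at $w$ and put $S_w=S\cap B_w$. Since $p\to0$, with probability $1-o(1)$ every report belongs to some $S_w$.

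Given $\mathcal A$ and $(\sigma_w)_{w\in L}$, the sets $S_w$ are independent. A node $z\in B_w$ belongs to $S_w$ with conditional probability

$$\mu_w(z)=\mathbf 1_{\mathcal A}(z)f_{t-\sigma_w}(z),$$

where depth is now measured from $w$.

By the negative binomial law above, the number of nodes of $B_w$ infected within time $s$ of $w$ has second moment $O(e^{2\beta s})$. Also $\sum_{w\in L}\mathbb Ee^{-2\beta\sigma_w}\le2\eta$. Given $\sigma_w$, the variable $\|\mu_w\|$ has mean $O(e^{-\beta\sigma_w})$ and variance at most $p\sum_zf_t(z)^2$. Consequently,

$$\sum_{w\in L}\mathbb E\big[|S_w|(|S_w|-1)\big]=O(\eta),\qquad\sum_{w\in L}\mathbb E\|\mu_w\|^2=O(\eta)+o(1). \tag{11}$$

We use the following elementary bound. Let $Q$ be a random finite subset of a countable set, and let $\mu(z)=\mathbb P(z\in Q)$ be summable. Both $Q$ and a Poisson process of intensity $\mu$ are empty with probability at least $1-\|\mu\|$. Both equal $\{z\}$ with probability at least $\mu(z)-\mathbb P(z\in Q,|Q|\ge2)-\mu(z)\|\mu\|$. Summing these lower bounds shows that their distance, as random multisets, is at most

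$$\mathbb E\big[|Q|(|Q|-1)\big]+\|\mu\|^2. \tag{12}$$

Next let $g_w=\mathbf 1_{\mathcal A}f_t$ on $B_w$, and let $\nu_w=g_w/\|g_w\|$. This probability measure is almost surely well defined, and its only randomness comes from $\mathcal A$. By (9) and (10), the mean of $\|g_w\|$ tends to $c\lambda$ and its variance tends to zero. By (9) and bounded convergence,

$$\mathbb E\big\|\mu_w-c\lambda e^{-\beta\sigma_w}\nu_w\big\|
\le p\,\mathbb E\big\|f_{t-\sigma_w}-e^{-\beta\sigma_w}f_t\big\|+\mathbb E\big|\|g_w\|-c\lambda\big|\to0 . \tag{13}$$

Given $\mathcal A$ and $(\sigma_w)$, let $\tilde S$ be a Poisson process of intensity $\sum_wc\lambda e^{-\beta\sigma_w}\nu_w$. The distance between two Poisson processes is at most the $\ell^1$ distance between their intensities. Apply (12) conditionally to each $S_w$, and then average using (11) and (13). This shows that $Z$ is within distance $O(\eta)+o(1)$ of $\tilde Z=(\mathcal A,\tilde S)$.

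*Step 3: simulation from the counts at depth $h$.* Define a channel $\Lambda_t$ as follows. On input $(k_w)_{w\in L}$, it draws a fresh sample $\mathcal A$ and then $k_w$ independent points from each $\nu_w$. It outputs the sample and the multiset of points. This channel does not involve the source.

The count vector $\tilde{\mathbf K}$ of $\tilde S$ in the sets $B_w$ is independent of $\mathcal A$. Hence $\tilde Z$ has the law of $\Lambda_t(\tilde{\mathbf K})$. By Step 2, $\tilde{\mathbf K}$ is within distance $O(\eta)+o(1)$ of $(|S_w|)_{w\in L}$.

By Lemma IV.2 with $p=1$, we have $e^{-\beta t}|\mathcal G_t\cap B_w|\to M_w=ce^{-\beta\sigma_w}W_w$ in probability, where $W_w$ depends only on the delays inside $B_w$. So $(|S_w|)_{w\in L}$ converges in total variation to a vector $\mathbf K^\infty$ of conditionally independent Poisson variables with means $\lambda M_w$. It follows that $Z$ is within distance $O(\eta)+o(1)$ of $\Lambda_t(\mathbf K^\infty)$.

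*Step 4: simulation from two counts.* Define $M_x$ and $W_x$ in the same way for every node $x$ of the two rooted trees. Call $(M_w/M_x)$, with $w$ ranging over the descendants $r$ levels below $x$, the *share vector* of $x$. It depends only on delays below $x$. We show by induction on $r$ that it is independent of $W_x$. The case $r=0$ is trivial.

For the inductive step, write $cW_x=\sum_yce^{-\beta\tau_{xy}}W_y$, where $y$ runs over the children of $x$. By Step 1 of the preceding proof, the terms are independent gamma variables of shape $a$. Their proportions are therefore independent of their sum. By induction, the share vectors of the children are independent of all these terms. The share vector of $x$ is a function of the proportions and of the children's share vectors, which proves the claim.

Under either source, $(M_u,M_v)$ is a function of $W_u$, $W_v$ and $\tau_{uv}$. The share vectors of $u$ and $v$ at depth $h$ are thus independent of $(M_u,M_v)$, and their joint law is the same under both sources. Hence $\mathbf K^\infty$ can be generated from its two side totals by drawing the share vectors and splitting the totals multinomially.

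Compose this operation with $\Lambda_t$. We obtain a channel $\Lambda_t'$ that does not involve the source and preserves the side totals. Under either source, $Z$ is within distance $O(\eta)+o(1)$ of $\Lambda'_t$ applied to the side totals of $\mathbf K^\infty$. These totals equal $(i,j)$ with probability $q_{ij}$ or $q_{ji}$. Both numbers are positive and do not depend on $h$. So both conditional laws in (a) are within $O(\eta)+o(1)$ of the law of $\Lambda_t'(i,j)$. Letting $t\to\infty$ and then $h\to\infty$ proves (a).

*Step 5: proof of (b).* If $j=0$, then $\mathcal G_t^p$ is a nonempty subset of $B_u$, and the claim is immediate. Otherwise, for $x\in\{u,v\}$, the set $\mathcal G_t^p\cap B_x$ is the union of the paths from $x$ to the reports in $B_x$.

By (10), with probability $1-o(1)$ every report has depth within $t^{2/3}$ of $mt$ in its side. By (11), with probability $1-O(\eta)$ no $B_w$ contains two reports. When both events and $\mathcal E_{ij}$ hold, for large $t$,

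$$|\mathcal G_t^p\cap B_u|\ge i(mt-t^{2/3}-h)>j(mt+t^{2/3}+1)\ge|\mathcal G_t^p\cap B_v| .$$

Since $q_{ij}>0$, letting $t\to\infty$ and then $h\to\infty$ proves (b). ∎

We can now replace the threshold of [1] by the exact one.

**Corollary III.3.** *The function $\Phi_d$ increases strictly from $0$ to $\alpha_d$. For $0\le\epsilon<\alpha_d$, let $\lambda_d(\epsilon)=\Phi_d^{-1}(\alpha_d-\epsilon)$, so that $\lambda_d(0)=\infty$. In the setting of Theorem III.1, for any $p=p(t)$,*

$$\liminf_{t\to\infty}\mathbb P(\mathcal C_t^p)\ge\alpha_d-\epsilon\iff\liminf_{t\to\infty}pe^{(d-2)t}\ge\lambda_d(\epsilon),$$

*and the same holds with $P_t^{\rm inv}(p)$ in place of $\mathbb P(\mathcal C_t^p)$. Moreover, $\lambda_d(\epsilon)\sim(2\alpha_d+d-2)/(4\epsilon)$ as $\epsilon\downarrow0$.*

*Proof.* An invariant estimator can discard sampled nodes independently at random, so $P_t^{\rm inv}(p)$ is nondecreasing in $p$. By Theorem III.1, $\Phi_d$ is nondecreasing. It is also real analytic and nonconstant on $(0,\infty)$, so it is strictly increasing. The equivalence now follows from Theorem III.1.

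Substituting $y=x\sqrt\kappa$ in (1) gives

$$D(\lambda)=\frac2\pi\sqrt{\frac{\lambda}{1+\lambda}}\int_0^\infty\frac{\sqrt{(1-y^2/\kappa)^+}}{(1+y^2)^{1+a}}\,dy .$$

The quantity $\sqrt\kappa\,\big(1-\sqrt{(1-y^2/\kappa)^+}\big)$ lies in $[0,y]$ and tends to zero as $\lambda\to\infty$. The function $y(1+y^2)^{-1-a}$ is integrable. By dominated convergence, the integral is within $o(1/\lambda)$ of its limit. Hence $D(\lambda)=D(\infty)(1-\frac1{2\lambda})+o(1/\lambda)$.

By (1) and (4), $dD(\infty)=2\alpha_d+\beta$. Since $(1+\lambda)^{-1-2a}=o(1/\lambda)$, we conclude that $\alpha_d-\Phi_d(\lambda)\sim(2\alpha_d+\beta)/(4\lambda)$. ∎

Lemma III.2 also gives the exact answer when invariance is dropped. Let $X,X'$ be independent with the law $(n_i)$ of (2). Let $\xi,\xi'$ be independent unit-scale gamma variables of shape $a$. Define

$$\Psi_d(\lambda)=\frac{\beta}{1+\lambda}\,\mathbb E(X'-mX-1)^+,\qquad\Psi_d(\infty)=\beta\,\mathbb E(\xi'-m\xi)^+ .$$

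We may take $X$ to be Poisson with mean $\lambda\xi$, and then $X/\lambda\to\xi$ in $L^1$. So $\Psi_d$ is continuous on $[0,\infty]$. For $d=3$ the variables $X,X'$ are geometric, and

$$\Psi_3(\lambda)=\frac{\lambda^2}{1+3\lambda+3\lambda^2}.$$

**Theorem III.4.** *In the setting of Theorem III.1, as $t\to\infty$,*

$$\sup_{0<p\le1}\big|P_t^{\rm all}(p)-\Psi_d(pe^{\beta t})\big|\to0 .$$

*This value is asymptotically attained by an estimator that uses only $S$ and a fixed orientation of the tree.*

*Proof.* Orient the tree toward a fixed end, so that every node has one parent and $m$ children. Let $B(x)$ consist of $x$ and its descendants. Take $u$ to be the parent of $v$, so that $B(v)=B_v$. Every estimator satisfies

$$\mathbb P_x(\hat v=x)=\mathbb P_x(\hat v\in B(x))-\sum_{y\text{ child of }x}\mathbb P_x(\hat v\in B(y)). \tag{14}$$

Let $\Delta=\sup_\psi\big(\mathbb E_v\psi(Z)-m\,\mathbb E_u\psi(Z)\big)$, over measurable $\psi$ with values in $[0,1]$. This number is the same for every edge.

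Fix a node $o$. Sum (14) over the nodes $r$ levels below $o$, for $0\le r<n$, with weights $m^{-r}$. The weights total $n$. On the right side, the two terms involving $B(y)$, for $y$ at a level $1\le r<n$, add up to at most $m^{-r}\Delta$. The term involving $B(o)$ is at most one, and the remaining terms are nonpositive. Hence $n\inf_x\mathbb P_x(\hat v=x)\le1+(n-1)\Delta$. Letting $n\to\infty$ gives $P_t^{\rm all}(p)\le\Delta$.

For the lower bound, call $x$ *heavy* if $|S\cap B(x)|>m\,|S\setminus B(x)|+1$. Ancestors of heavy nodes are heavy. For a heavy node, $B(x)$ contains more than half of the finite set $S$. So the heavy nodes, if there are any, form a chain with a lowest element. Return that element. Then $\hat v\in B(x)$ exactly when $x$ is heavy. With $\mathcal H=\{K_v>mK_u+1\}$, (14) and symmetry give

$$\mathbb P_v(\mathcal H)-m\,\mathbb P_u(\mathcal H)\le P_t^{\rm all}(p)\le\Delta . \tag{15}$$

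As before, we may assume that $pe^{\beta t}\to\lambda\in[0,\infty]$.

If $\lambda=0$, then $Z=(\mathcal A,\emptyset)$ with probability $1-o(1)$ under both sources. Hence $\Delta\to0=\Psi_d(0)$.

If $0<\lambda<\infty$, then (2) and Lemma III.2(a) give, uniformly in $\psi$,

$$\mathbb E_v\psi-m\,\mathbb E_u\psi=\sum_{i,j}(q_{ij}-mq_{ji})\,\mathbb E_v[\psi\mid\mathcal E_{ij}]+o(1).$$

Here $q_{ij}-mq_{ji}=\beta n_in_j(j-mi-1)/(1+\lambda)$, which is positive exactly when $j>mi+1$. So both bounds in (15) tend to $\Psi_d(\lambda)$.

If $\lambda=\infty$, conditioning on $\mathcal G_t$ and using (7) gives $\Delta\le\mathbb P_v(T_v>mT_u)-m\,\mathbb P_u(T_v>mT_u)$. This bound and the left side of (15) both tend to

$$\mathbb P_v(M_v>mM_u)-m\,\mathbb P_u(M_v>mM_u).$$

The gamma density of shape $1+a$ at $x$ is $\beta x$ times that of shape $a$. So this limit equals $\beta\,\mathbb E[(\xi'-m\xi)\mathbf 1\{\xi'>m\xi\}]=\Psi_d(\infty)$. ∎

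The inequality $\Psi_3(\infty)=1/3>\alpha_3$ is consistent with rumor centrality being the maximum likelihood estimator. Maximum likelihood is optimal on average under a uniform prior on the source, and an infinite tree has no such prior.

## IV. Random trees

Now let $\mathcal G$ be a Galton–Watson tree rooted at the source, as in [3]. The root has a finite number of children, with an arbitrary law. The offspring numbers of the other nodes are independent and identically distributed, with mean $m>1$ and finite variance. The delays are independent of the tree, take values in $(0,\infty)$, and have a continuous distribution function.

Let $\beta>0$ solve $m\,\mathbb Ee^{-\beta\tau}=1$, and put $\rho=m\,\mathbb Ee^{-2\beta\tau}<1$. We assume that the event $\mathcal I$ that $\mathcal G$ is infinite has positive probability. The model of Section III is a special case, with the same $m$ and $\beta$.

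**Theorem IV.1.** *Under these assumptions, for any $p=p(t)$,*

$$\mathbb P\big(\mathcal G_t^p\text{ and }\mathcal G_t\text{ have the same unique rumor center}\ \big|\ \mathcal I\big)\to1$$

*if and only if $pe^{\beta t}\to\infty$.*

*Proof.* Suppose that $pe^{\beta t}\to\infty$. Let $H$ be the union of the paths from $v^*$ to the reports. For $z\ne v^*$, let $Y_z$ be the number of nodes of $H$ in the subtree rooted at $z$. Condition on $\sigma_z$ and apply Lemma IV.2 below to this subtree at time $t-\sigma_z$. With $b_t=\theta_pe^{\beta t}$, we obtain

$$Y_z/b_t\to M_z:=ce^{-\beta\sigma_z}W_z\quad\text{in probability}, \tag{16}$$

where $W_z$ is the martingale limit of the subtree. The masses $M_z$ do not depend on $p$, and each is the sum of the masses of the children of $z$. Define $M=M_{v^*}$ by the same rule. Then $\mathcal I=\{M>0\}$ almost surely.

Given the degree of the root, the expectation of $\sum_{|z|=h}M_z^2$ is $O(\rho^h)$. Hence $\max_{|z|=h}M_z\to0$ almost surely.

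Also, almost surely no $z\ne v^*$ has $M_z=M/2>0$. To see this, condition on everything except the delay $\tau$ on the edge above $z$. Then $M-M_z$ is fixed, while $M_z$ is a fixed multiple of the atomless variable $e^{-\beta\tau}$.

On $\mathcal I$, the nodes of mass greater than $M/2$ therefore form a finite path from $v^*$. Let $z^*$ be its last node. Every child of $z^*$ has mass less than $M/2$, so at least two children have positive mass. By (16), with probability tending to one both of their subtrees contain reports. In that case $z^*\in\mathcal G_t^p$, and $H\setminus\mathcal G_t^p$ is contained in the path from $v^*$ to $z^*$, whose length does not depend on $t$.

Since $b_t\to\infty$, (16) now gives the limiting fractions of $\mathcal G_t^p$ in the branches at $z^*$. They are $M_y/M$ for the children $y$, and $1-M_{z^*}/M$ for the parent if there is one. All are less than $1/2$. By Proposition II.1, $z^*$ is the unique rumor center of $\mathcal G_t^p$ with conditional probability tending to one. The same argument applies with $p=1$ and the same $z^*$, which proves sufficiency.

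Conversely, suppose that $pe^{\beta t}\to\lambda<\infty$ along a subsequence. By (16) with $p=1$, we have $e^{-\beta t}|\mathcal G_t|\to M$ in probability. Along the subsequence,

$$\mathbb P(K=0\mid\mathcal I)=\mathbb E\big[(1-p)^{|\mathcal G_t|}\mid\mathcal I\big]\to\mathbb E\big[e^{-\lambda M}\mid\mathcal I\big]>0 .$$

On the event $K=0$, the graph $\mathcal G_t^p$ is empty. ∎

**Lemma IV.2.** *Let the root have the same offspring law as the other nodes, and let it be infected at time $0$. Let $Y_p(s)$ be the number of nodes on the paths from the root to the sampled nodes infected by time $s$.*

*(a) The martingale $W^{(h)}=\sum_{|z|=h}e^{-\beta\sigma_z}$ converges almost surely and in $L^2$ to a limit $W$. Almost surely, $W>0$ exactly when the tree is infinite.*

*(b) There are a constant $c>0$ and numbers $\theta_p\ge p$, with $\theta_1=1$, such that $Y_p(t)/(\theta_pe^{\beta t})\to cW$ in probability whenever $pe^{\beta t}\to\infty$.*

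*Proof.* Part (a) is standard. The increment $W^{(h+1)}-W^{(h)}$ has variance $\rho^h\operatorname{Var}W^{(1)}$, so the martingale is bounded in $L^2$ and $\mathbb EW=1$. The number $\mathbb P(W=0)<1$ is a fixed point of the offspring generating function. It therefore equals the extinction probability.

For (b), let $C$ denote positive constants that depend only on the offspring and delay laws.

*The mean.* Let $U(s)=\mathbb EY_1(s)$, which vanishes for $s<0$ and is at most $e^{2\beta s}\sum_h\rho^h$. For $s\ge0$, the function $g(s)=e^{-\beta s}U(s)$ satisfies

$$g(s)=e^{-\beta s}+\int_0^sg(s-x)\,me^{-\beta x}\,\mathbb P(\tau\in dx).$$

The measure in this integral is a non-lattice probability measure with a finite mean $\ell$. The key renewal theorem [13, Section XI.1] gives $g(s)\to c:=1/(\beta\ell)$. In particular, $e^{\beta s}/C\le U(s)\le Ce^{\beta s}$ for $s\ge0$.

Let $\zeta$ be the earliest infection time of a sampled node, with $\zeta=\infty$ if there is none. Put $\theta_p=\mathbb Ee^{-\beta\zeta}\ge p$ and $b_s=\theta_pe^{\beta s}$. A node $z$ is counted in $Y_p(s)$ exactly when $\sigma_z+\zeta_z\le s$, where $\zeta_z$ is the copy of $\zeta$ for the subtree at $z$. Hence $\mathbb EY_p(s)=\mathbb EU(s-\zeta)$.

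For each $\delta>0$ there is a $C_\delta$ such that $|U(s)-ce^{\beta s}|\le\delta e^{\beta s}+C_\delta$ for all real $s$. Therefore, for all $p$ and $s$,

$$\mathbb EY_p(s)\le Cb_s,\qquad|\mathbb EY_p(s)-cb_s|\le\delta b_s+C_\delta . \tag{17}$$

*The second moment.* The quantity $Y_p(s)^2$ counts ordered pairs of counted nodes. For $s\ge0$, the pairs in which one node equals or descends from the other have expected number at most

$$2\int_{[0,s]}\mathbb EY_p(s-x)\,U(dx)\le Cb_s\int_{[0,s]}e^{-\beta x}\,U(dx)\le C(1+s)b_s .$$

Every other pair lies in the subtrees of two distinct children of some node $z$. Given the infection times of those children, the subtrees are independent. By (17) and the finite offspring variance, these pairs have expected number at most $Cb_s^2\,\mathbb E\sum_ze^{-2\beta\sigma_z}\le Cb_s^2$. Thus

$$\mathbb EY_p(s)^2\le C\big(b_s^2+(1+s)b_s\big)\qquad(s\ge0). \tag{18}$$

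*The size of $b_t$.* With $p=1$, (18) gives $\mathbb EY_1(s)^2\le Ce^{2\beta s}$. Apply the second moment method to the number of sampled nodes infected by time $s$. For $0\le s\le\beta^{-1}\ln(1/p)$, it gives

$$\mathbb P(\zeta\le s)\ge\frac{(pU(s))^2}{pU(s)+p^2\,\mathbb EY_1(s)^2}\ge\frac{pe^{\beta s}}{C}.$$

It follows that

$$\theta_p=\int_0^\infty\beta e^{-\beta s}\,\mathbb P(\zeta\le s)\,ds\ge\frac{p\ln(1/p)}{C}.$$

If $p\ge e^{-\beta t/2}$, then $b_t\ge e^{\beta t/2}$. Otherwise $b_t\ge t\,pe^{\beta t}/C$. Hence $pe^{\beta t}\to\infty$ implies $b_t/t\to\infty$.

*Concentration.* Fix $h$, and condition on the tree and the delays down to generation $h$. Apart from at most the number of nodes in earlier generations, $Y_p(t)$ is a sum over $|z|=h$ of independent copies of $Y_p(t-\sigma_z)$.

By (17), the conditional mean of this sum divided by $b_t$ tends to $cW^{(h)}$. By (18), its conditional variance divided by $b_t^2$ has expectation at most

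$$C\big(\rho^h+(1+t)/b_t\big)=C\rho^h+o(1).$$

Apply Chebyshev's inequality, let $t\to\infty$, and then let $h\to\infty$ using (a). ∎

## V. Conclusions and future work

On regular trees with exponential delays, the single quantity $pe^{(d-2)t}$ determines the asymptotic cost of sampling. The estimator of [1] is asymptotically optimal among invariant estimators at every sampling rate, and it loses nothing once the expected number of reports diverges. We also found the asymptotic minimax value without invariance.

For random trees and general continuous delays, we determined when sampling preserves the rumor center, but not the optimal detection probability. That question remains open here, as does the corresponding tradeoff on the geometric trees of [1].
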